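# THE MEMORY OF OPTIMAL POLICIES FOR MARKOV DECISION PROCESSES WITH AVERAGE-VALUE-AT-RISK CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Average-Value-at-Risk ($AVaR_\tau$) of the infinite horizon discounted cost of a Markov Decision Process (MDP). Under compactness and continuity conditions, Bäuerle and Ott showed that it is minimized by a policy which remembers one real number. We determine how much of this number is needed when, in addition, the discount factor $\beta$ is algebraic and the costs take finitely many values. Let $M$ be the Mahler measure of $1/\beta$ and $r$ the number of its conjugates on the unit circle. For rational costs there is an optimal policy with $O(n^r(\beta M)^n)$ memory states at time $n$, and some MDP with three states requires this order. Moreover, there is an $\varepsilon$-optimal automaton with $\varepsilon^{-\theta}$ states up to constant and logarithmic factors, where $\theta=1-\log(1/\beta)/\log M<1$, whereas the uniform grid uses order $1/\varepsilon$. No smaller exponent works for all finite MDPs with rational costs. Both results have sharp versions for finite sets of real costs, and the lower bounds allow randomization.

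**Key words:** Markov Decision Problem, Average-Value-at-Risk, Sufficient statistic, Finite memory, Mahler measure.

**AMS subject classifications:** 90C40, 91B06, 11R06.

## 1. Introduction

A policy which minimizes a risk measure of the total cost of an MDP must in general look at the past. For the Average-Value-at-Risk, Bäuerle & Ott (2011) proved that a single real statistic is sufficient, namely a threshold which is updated by $s_{n+1}=(s_n-c_n)/\beta$. Similar extensions of the state space were later used for expected utility by Bäuerle & Rieder (2014), for general risk functionals by Haskell & Jain (2015) and for spectral risk measures by Bäuerle & Glauner (2021). Chow et al. (2015) proposed to remember a risk level instead, but Hau et al. (2023) showed that this can give suboptimal policies.

In practice the statistic is rounded, see e.g. Randour et al. (2017) for percentile criteria. The closest work is Muni et al. (2026). They restrict the threshold to a bounded interval and round it to a uniform grid, which gives an $\varepsilon$-optimal policy with $O(1/\varepsilon)$ memory states. We know of no better order for the discounted problem. Memory requirements for reachability and mean payoff criteria are studied in Křetínský & Meggendorfer (2018).

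The role of the arithmetic of $\beta$ is familiar from other fields. Garsia (1962) showed that sums of powers of a Pisot number with bounded integer coefficients form a uniformly discrete set, and Feng (2016) proved a strong converse. Berend & Frougny (1994) and, for integer $1/\beta$, Boker & Henzinger (2014) use such finiteness properties for automata. The exponential growth of the number of these sums is related to the Mahler measure in Giordano Bruno & Virili (2015) and Breuillard & Varjú (2020).

Here we sharpen the theorem of Bäuerle and Ott by finding the size of the smallest sufficient statistic in the worst case. We keep their Borel spaces and their conditions. We assume in addition that $\beta\in(0,1)$ is algebraic and that the costs take finitely many values, which span a space of dimension $\ell$ over the field generated by $\beta$. This covers every finite MDP with a rational discount factor, and $\ell=1$ for rational costs. We show that
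$$O\big(\beta^n(n^rM^n)^\ell\big)$$
memory states at time $n$ suffice for exact optimality. For $\varepsilon$-optimality, up to constant and logarithmic factors,
$$\varepsilon^{-\theta},\qquad \theta=1-\frac{\log(1/\beta)}{\ell\log M}<1,$$
states suffice in total. The constants depend only on $\beta$ and the set of cost values. For every algebraic $\beta$ and every $\ell$ we construct finite models, with suitably chosen costs, which show that the first order and the exponent $\theta$ cannot be improved. In particular, for rational costs a bounded memory together with a clock always suffices if and only if $1/\beta$ is a Pisot number. For these $\beta$ the worst-case size of an $\varepsilon$-optimal automaton has order $\log(1/\varepsilon)$.

Section 2 introduces the model and policies with memory. Section 3 treats optimal policies and Section 4 treats $\varepsilon$-optimal ones. In Section 5 we evaluate the bounds for some discount factors.

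## 2. A Markov Decision Process and Policies with Memory

The state space $E$ and the action space $A$ are Borel spaces, and $D(x)\subset A$ is the set of admissible actions in $x$. If action $A_n=a$ is chosen in state $X_n=x$, the next state and the cost $(X_{n+1},C_n)$ have law $Q(\cdot\,|x,a)$. The costs lie in a finite set $\Gamma\subset[0,\infty)$ with maximum $\bar C>0$. For $\beta\in(0,1)$ put
$$C^\infty:=\sum_{n\ge0}\beta^nC_n\in[0,B],\qquad B:=\frac{\bar C}{1-\beta}.$$
A model is *finite* if $E$ and $A$ are finite. In examples we also use negative costs. Adding a large integer to all costs removes them and shifts $C^\infty$ by a constant.

For $\tau\in(0,1)$ and bounded $Y$ let $VaR_\tau(Y)=\inf\{y:\mathbb P(Y\le y)\ge\tau\}$ and $AVaR_\tau(Y)=\frac1{1-\tau}\int_\tau^1VaR_t(Y)\,dt$. By Rockafellar & Uryasev (2002),
$$AVaR_\tau(Y)=\min_{s\in\mathbb R}\Big\{s+\frac1{1-\tau}\,\mathbb E[(Y-s)^+]\Big\},\tag{2.1}$$
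and $s=VaR_\tau(Y)$ attains the minimum. Fix an initial state $x$. A policy is *optimal* if it minimizes $AVaR_\tau(C^\infty)$ among all history-dependent randomized policies, and *$\varepsilon$-optimal* if it does so up to an additive error $\varepsilon$. Let
$$w(x,s):=\inf_\pi\mathbb E_x^\pi[(C^\infty-s)^+],\qquad Lw(x,s,a):=\beta\int w\Big(x',\frac{s-c}\beta\Big)\,Q(dx'\times dc\,|x,a).$$
Conditioning on the random numbers used by a policy shows that deterministic policies give the same infimum. Our starting point is the following result.

**Theorem 2.1** (Bäuerle & Ott (2011), Theorems 4.3 and 4.5). *We have $w(x,s)=\inf_{a\in D(x)}Lw(x,s,a)$ and*
$$\inf_\pi AVaR_\tau^\pi(C^\infty\,|X_0=x)=\min_{s\in\mathbb R}\Big\{s+\frac{w(x,s)}{1-\tau}\Big\}.\tag{2.2}$$
*Suppose that a decision rule $f^*$ satisfies $w(x,s)=Lw(x,s,f^*(x,s))$ for all $(x,s)$, and let $s^*$ be a minimum point in (2.2). Then the policy $A_n=f^*(X_n,s_n)$ with $s_0=s^*$ and $s_{n+1}=(s_n-C_n)/\beta$ is optimal.*

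**Assumption (M):** The function $w$ is measurable, and a measurable decision rule $f^*$ as in Theorem 2.1 exists.

This holds in every finite model. By Theorem 4.4 of Bäuerle & Ott (2011) it also holds under their compactness and semicontinuity Assumption (C).

Write $[s]:=\min\{\max\{s,0\},B\}$ and $s^-:=\max\{-s,0\}$. For $y\in[0,B]$ we have
$$(y-s)^+=(y-[s])^++s^-,\qquad\text{hence}\qquad w(x,s)=w(x,[s])+s^-.\tag{2.3}$$
It follows that $s^*\in[0,B]$. Clearly $w(x,\cdot)$ is $1$-Lipschitz.

**Definition 2.2.**

a) A *policy with memory* has a memory state $Z_n$ in a Borel space $\mathcal Z_n$ at each time $n$. The action $A_n$ is drawn from a law depending only on $(n,Z_n,X_n)$. Then $Z_{n+1}$ is drawn from a law depending only on $(n,Z_n,X_n,A_n,C_n,X_{n+1})$. The policy is *deterministic* if these laws and the law of $Z_0$ are point masses.

b) An *automaton* is a policy with memory for which $\mathcal Z_n=\mathcal Z$ is one finite set and the laws do not depend on $n$. It has $|\mathcal Z|$ states.

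Thus a clock is free in a), but counts as memory in b). Theorem 2.1 uses $\mathcal Z_n=\mathbb R$.

Put $q:=1/\beta$. Unless stated otherwise, $q$ is algebraic. Let $p\in\mathbb Z[t]$ be its primitive minimal polynomial, with leading coefficient $\lambda\ge1$ and roots $q_1=q,q_2,\dots,q_d$. Define
$$M:=\lambda\prod_{i=1}^d\max\{1,|q_i|\}\ \ge q,\qquad r:=\#\{i:|q_i|=1\}.$$
The *rank* $\ell$ of the costs is the dimension of the span of $\Gamma$ over the field $\mathbb Q(q)$. Finally let
$$G_n:=(n+1)^rM^n,\qquad N_n:=\beta^nG_n^\ell,\qquad\theta:=1-\frac{\log q}{\ell\log M}\in[0,1).$$
Note that $\beta M^\ell=M^{\ell\theta}$ and $1\le N_n\le N_{n+1}$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ never depend on $n$ or $\varepsilon$.

## 3. Solution of the exact Problem

We first count the elements of
$$Y_n(m):=\Big\{\sum_{k<n}e_kq^k:\ e_k\in\mathbb Z,\ |e_k|\le m\Big\},\qquad m\in\mathbb N.$$
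Part a) of the next lemma is a standard lattice point estimate in the spirit of Garsia (1962). The point of part b) is that one fixed $m$ attains the full order, including the polynomial factor.

**Lemma 3.1.**

a) *For fixed $m$, an interval of length one contains $O(\beta^nG_n)$ points of $Y_n(m)$, uniformly in its position. Moreover $|Y_n(m)|=O(G_n)$.*

b) *There is an $m$ with $|Y_n(m)|=\Omega(G_n)$.*

*Proof.* We may assume $n\ge d+2$. Put $R_i:=\sum_{k<n}|q_i|^k\ge1$. Then
$$R_1\asymp q^n,\qquad\lambda^n\prod_{i=1}^dR_i\asymp G_n.\tag{3.1}$$
Let $V\subset\mathbb C^d$ be the image of $\mathbb R[t]$ under $g\mapsto(g(q_1),\dots,g(q_d))$. It is a product of one real line for each real root and one complex plane for each pair of non-real roots. The field $\mathbb Q(q)$ embeds in $V$, and the first coordinate of an element is the element itself.

Let $\Lambda_n\subset V$ be the image of the integer polynomials of degree less than $n$. Then $\Lambda_d$ is a lattice. For $k\ge d$ the group $\Lambda_{k+1}/\Lambda_k$ is generated by $q^k$. We have $jq^k\in\Lambda_k$ if and only if $p$ divides an integer polynomial of the form $jt^k+\text{lower terms}$. By Gauss's lemma this means $\lambda\mid j$. Hence $\Lambda_n$ is a lattice consisting of $\lambda^{n-d}$ cosets of $\Lambda_d$.

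a) The points of $Y_n(m)$ in a unit interval $I$ lie in
$$\{v\in V:\ v_1\in I,\ |v_i|\le mR_i\text{ for }i\ge2\}.$$
This set is covered by $O(\prod_{i\ge2}R_i)$ sets of diameter one, and each of these contains $O(1)$ points of a given coset of $\Lambda_d$. Now (3.1) gives the first claim. The second follows from $Y_n(m)\subset[-mR_1,mR_1]$.

b) Let $W:=\{v\in V:|v_i|\le R_i\text{ for all }i\}$. We claim that every $v\in W$ is the image of a real polynomial $g$ of degree less than $n$ with coefficients $O(1)$. By addition it suffices to treat a vector $v$ supported on one real root $q_i$ or on one pair $q_i,\bar q_i$.

Let $p_i$ be $p$ divided by its monic irreducible real factor vanishing at $q_i$. It vanishes at all remaining roots, and $p_i(q_i)\neq0$. Put $J:=\lfloor(n-d)/2\rfloor$ and $R':=\sum_{j<J}|q_i|^{2j}\asymp R_i$. The numbers
$$\zeta_j:=\frac{v_i}{p_i(q_i)R'}\cdot\frac{|q_i|^{2j}}{q_i^{2j}},\qquad 0\le j<J,$$
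are $O(1)$, and they are real if $q_i$ is real. So $\zeta_j=u_j+u_j'q_i$ with real $u_j,u_j'=O(1)$. The polynomial
$$g(t):=p_i(t)\sum_{j<J}(u_j+u_j't)\,t^{2j}$$
satisfies $g(q_i)=v_i$ and proves the claim.

Now let $v\in W\cap\Lambda_n$. It is the image of such a $g$ and also of an integer polynomial $P$ of degree less than $n$. Thus $P-g=ph$ with a real polynomial $h$ of degree less than $n-d$. Round the coefficients of $h$ to the nearest integers to obtain $\hat h$. Then
$$P-p\hat h=g+p\,(h-\hat h)$$
is an integer polynomial of degree less than $n$ with image $v$ and coefficients $O(1)$. Hence $W\cap\Lambda_n\subset Y_n(m)$ for an $m$ independent of $n$.

By averaging, some translate of $\frac12W$ contains at least $\operatorname{vol}(\frac12W)/\operatorname{covol}(\Lambda_n)$ lattice points. This is $\Omega(G_n)$ by (3.1). Subtracting one of these points from all of them gives as many points of $W\cap\Lambda_n$. □

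Next we restrict the threshold to $[0,B]$ and allow it to be rounded. The lemma is a time-dependent form of the projection and rounding argument of Muni et al. (2026).

**Lemma 3.2.** *Assume (M). Let $s\in[0,B]$, and let $\varphi_n:[0,B]\to[0,B]$ be measurable with $\sigma-h_n\le\varphi_n(\sigma)\le\sigma$ for all $\sigma$, where $(h_n)$ is bounded. Put*
$$\sigma_0:=s,\qquad\tilde\sigma_{n+1}:=\frac{\sigma_n-C_n}\beta,\qquad\sigma_{n+1}:=\varphi_{n+1}([\tilde\sigma_{n+1}]).$$
*Then the policy $A_n=f^*(X_n,\sigma_n)$ satisfies*
$$\mathbb E_x[(C^\infty-s)^+]\le w(x,s)+\sum_{n\ge1}\beta^nh_n.$$

*Proof.* Let $U_n:=\sum_{k\ge n}\beta^{k-n}C_k\in[0,B]$. By (2.3),
$$(U_n-\sigma_n)^+=\beta(U_{n+1}-\tilde\sigma_{n+1})^+\le\beta\tilde\sigma_{n+1}^-+\beta(U_{n+1}-\sigma_{n+1})^+.$$
Iteration gives $(C^\infty-s)^+\le\sum_{n\ge1}\beta^n\tilde\sigma_n^-$. On the other hand, (M), (2.3) and the Lipschitz property give
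$$\mathbb E_x[w(X_n,\sigma_n)]=\beta\,\mathbb E_x[w(X_{n+1},\tilde\sigma_{n+1})]\ge\beta\,\mathbb E_x\big[\tilde\sigma_{n+1}^-+w(X_{n+1},\sigma_{n+1})\big]-\beta h_{n+1}.$$
Since $w\ge0$, iteration yields $w(x,s)\ge\sum_{n\ge1}\beta^n(\mathbb E_x[\tilde\sigma_n^-]-h_n)$. The two estimates together prove the lemma. □

We can now replace the real line in Theorem 2.1 by finite sets.

**Theorem 3.3.** *Let $\beta$ be algebraic and let the finite set $\Gamma$ have rank $\ell$. There is a constant $K=K(\beta,\Gamma)$ with the following property. For every model with costs in $\Gamma$ which satisfies (M), every initial state and every $\tau\in(0,1)$, there is an optimal deterministic policy with memory such that*
$$|\mathcal Z_n|\le K\,\beta^n\big((n+1)^rM^n\big)^\ell\qquad\text{for all }n.$$

*Proof.* Apply Lemma 3.2 with $s=s^*$ and without rounding. By (2.1) and (2.2) the policy is optimal. Let $\mathcal Z_n$ be the set of values of $\sigma_n$ over all cost sequences in $\Gamma^n$. The values $0$ and $B$ are absorbing for $(\sigma_n)$. So if $0<\sigma_n<B$, no truncation has occurred and
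$$\sigma_n=q^ns^*-\sum_{k<n}C_kq^{n-k}.$$
Choose a basis $\omega_1,\dots,\omega_\ell$ of the span of $\Gamma$. After dividing it by a common denominator, every $c\in\Gamma$ equals $\sum_jP_{c,j}(q)\omega_j$ with integer polynomials $P_{c,j}$ of degree less than $d$. Thus
$$\sigma_n=q^ns^*-\sum_{j=1}^\ell y_j\omega_j,\qquad y_j\in Y_{n+d}(m),$$
where $m$ depends only on $\beta$ and $\Gamma$. By Lemma 3.1 a) there are $O(G_n^{\ell-1})$ choices for $y_2,\dots,y_\ell$. For each of them, $0<\sigma_n<B$ confines $y_1$ to an interval of length $B/|\omega_1|$, which leaves $O(\beta^nG_n)$ choices. Hence $|\mathcal Z_n|=O(N_n)$. □

No other statistic has a smaller order in the worst case, even if it is updated at random.

**Theorem 3.4.** *Let $0<\delta<\frac12$.*

a) *For every algebraic $\beta$ and every $\ell\ge1$ there are a finite model with three states, two actions and costs of rank $\ell$, and a constant $\kappa>0$, such that for all $\tau\in[\delta,1-\delta]$ every optimal policy with memory satisfies*
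$$|\mathcal Z_n|\ge\kappa\,\beta^n\big((n+1)^rM^n\big)^\ell\qquad\text{for all }n.$$

b) *If $\beta$ is transcendental, then for every $H>1$ there is such a model with integer costs in which the lower bound is $\kappa H^n$.*

*Proof.* a) Take $m\ge q$ as in Lemma 3.1 b). Choose reals $\omega_1=1,\omega_2,\dots,\omega_\ell$ which are linearly independent over $\mathbb Q(q)$, and put
$$\Delta:=\Big\{\sum_je_j\omega_j:\ e_j\in\mathbb Z,\ |e_j|\le2m\Big\}.$$
The process starts in state 1, and state 3 is absorbing and cost-free.

- In state 1 there is no choice. With probability $1-\delta/2$ the process moves to 3 at no cost. Otherwise a cost is drawn uniformly from $\Delta$ and, independently, the next state is 1 or 2 with equal probability.
- In state 2 both actions lead to 3. The *safe* action costs $-m$. The *risky* action costs $m+1$ or $-(3m+2)$ with equal probability.

Under every policy $\mathbb P(C^\infty=0)\ge1-\delta/2$. Hence $VaR_\tau(C^\infty)=0$ and $AVaR_\tau(C^\infty)=\mathbb E[(C^\infty)^+]/(1-\tau)$. Put $S_0:=0$ and $S_{n+1}:=(S_n-C_n)/\beta$. If $X_n=2$, then $C^\infty=\beta^n(C_n-S_n)$, and the law of the preceding path does not depend on the policy. So in state 2 an optimal policy almost surely chooses an action which minimizes the conditional mean of $(C_n-S_n)^+$.

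If $|S_n|\le m$, only the safe action does so, since it gives $0$ and the risky action gives at least $\frac12$. If $S_n\le-(3m+2)$, only the risky action does so, since its mean cost is $-m-\frac12$.

On $\{X_n=1\}$ the variable $S_n$ takes each value $q\sum_jy_j\omega_j$ with $y_j\in Y_n(2m)$ with positive probability. Restricting to $y_j\in Y_n(m)$ gives $|Y_n(m)|^\ell$ different numbers in an interval of length $O(q^n)$. Some unit interval therefore contains $\Omega(\beta^n|Y_n(m)|^\ell)$ of them. Subtracting one of these from all of them, we obtain a set $\Sigma_n\subset[-1,1]$ of possible values of $S_n$ with
$$|\Sigma_n|=\Omega\big(\beta^n|Y_n(m)|^\ell\big).\tag{3.2}$$

Suppose that an optimal policy has $|\mathcal Z_n|<|\Sigma_n|$. Then there are $s'<s$ in $\Sigma_n$ and $z\in\mathcal Z_n$ such that both $(1,s,z)$ and $(1,s',z)$ are values of $(X_n,S_n,Z_n)$ of positive probability. Starting from $s$, let each further cost be an integer nearest to the current threshold. The threshold then stays in $[-m,m]$, and these costs lie in $\Delta$. Starting from $s'$, the same $j$ costs give a threshold which is smaller by $q^j(s-s')$. For large $j$ it is at most $-(3m+2)$.

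Consider the continuation which has these $j$ costs and enters state 2 in its last step. It has positive probability. Given $Z_n=z$ and this continuation, the law of the action in state 2 does not depend on $S_n$. But the action must be almost surely safe if $S_n=s$ and almost surely risky if $S_n=s'$. This contradiction shows $|\mathcal Z_n|\ge|\Sigma_n|$, and Lemma 3.1 b) completes the proof.

b) Use the same model with $\ell=1$ and an integer $m\ge q$ such that $\beta(2m+1)\ge H$. Now $|Y_n(m)|=(2m+1)^n$ in (3.2). □

We have $M=q$ exactly when $q$ is an algebraic integer whose other conjugates lie in the closed unit disc. Such a number is a *Pisot number* if $r=0$, which includes the integers $q\ge2$. Otherwise it is a *Salem number*, and then $r=d-2$. For $\ell=1$ the model of Theorem 3.4 has integer costs, so we obtain the following classification.

**Corollary 3.5.** *Let $\beta\in(0,1)$ be arbitrary. Among the models which satisfy (M) and have finitely many rational cost values, the worst-case order of the memory that an optimal policy needs at time $n$ is*

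a) *bounded, if $1/\beta$ is a Pisot number;*

b) *$n^{d-2}$, if $1/\beta$ is a Salem number of degree $d$;*

c) *at least exponential otherwise.*

*For $\beta=u/v$ in lowest terms the order is exactly $u^n$.*

**Remark 3.6.** The order in Theorem 3.3 depends on $\Gamma$ only through its rank. Theorem 3.4 shows that it is attained for suitable cost sets of each rank. For a particular small set, the trivial bound $|\Gamma|^n$ can be better.

## 4. Solution of the approximate Problem

At early times the threshold has few possible values, and at late times a coarse grid is accurate enough. Switching from the first description to the second at the right moment gives an exponent below one.

**Theorem 4.1.** *Let $\beta$ be algebraic and let the finite set $\Gamma$ have rank $\ell$. There is a constant $K=K(\beta,\Gamma)$ with the following property. Consider any model with costs in $\Gamma$ which satisfies (M), any initial state, and $\tau\in(0,1)$, $\varepsilon>0$ with $\delta:=(1-\tau)\varepsilon\le\frac12$. Then there is a deterministic $\varepsilon$-optimal automaton whose number of states is at most*
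$$K\delta^{-\theta}\big(\log\tfrac1\delta\big)^{r\ell}\quad\text{if }\theta>0,\qquad\qquad K\big(\log\tfrac1\delta\big)^{r+1}\quad\text{if }\theta=0.$$

*Proof.* Let $n_0\ge1$ be minimal with $G_{n_0}^\ell\ge1/\delta$. Then $n_0=O(\log\frac1\delta)$ and $G_{n_0}^\ell=O(1/\delta)$. Put $h:=(1-\beta)\delta q^{n_0}$. Apply Lemma 3.2 with $s=s^*$, with no rounding for $n<n_0$, and with rounding down to a multiple of $h$ for $n\ge n_0$. Since $\sum_{n\ge n_0}\beta^nh=\delta$, the policy is $\varepsilon$-optimal by (2.1) and (2.2).

This policy is an automaton. Its states are the pairs $(n,\sigma_n)$ with $n<n_0$ and the multiples of $h$ in $[0,B]$. We have $B/h=O(\beta^{n_0}/\delta)=O(N_{n_0})$. By the proof of Theorem 3.3 the total number of states is therefore $O(\sum_{n\le n_0}N_n)$.

If $\theta>0$, then $N_{n+1}/N_n\ge M^{\ell\theta}>1$ and the sum is $O(N_{n_0})$. If $\theta=0$, then $\ell=1$ and the sum is $O(n_0N_{n_0})$. It remains to note that
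$$N_{n_0}=(n_0+1)^{r\ell}M^{\ell\theta n_0}\le(n_0+1)^{r\ell}G_{n_0}^{\ell\theta}=O\big(n_0^{r\ell}\delta^{-\theta}\big).\qquad□$$

For lower bounds we need a model in which a small error in the remembered threshold is expensive. The *tracking model* has parameters $k\in\mathbb N$, $b\ge1$, $\rho\in(0,1)$, a finite action set $A\subset[-b,b]$ and a finite set $\Delta\subset\mathbb R$. Put $\gamma:=\beta^k$. Time is divided into rounds of $k$ steps. Every round starts in the same state, where an action $a\in A$ is chosen.

- With probability $\frac12$ the cost is $a+\xi$, with $\xi$ uniform on $\Delta$. Then $k-1$ cost-free steps without choice lead to the next round.
- With probability $\frac\rho2$ the cost is $2b-a$, and with probability $\frac{1-\rho}2$ it is $-b$. In both cases the process moves to a cost-free absorbing state.

We realize this process as follows. Run the policy, including its memory, as if absorption never happened. This gives an action $a_j$ and a noise $\xi_j$ for every round $j\ge0$, and the $\xi_j$ are independent and uniform. Independently of this run and of each other, draw the round $\nu$ of absorption with $\mathbb P(\nu=j)=2^{-j-1}$ and an indicator $I$ with mean $\rho$. Then
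$$C^\infty=\sum_{j<\nu}\gamma^j(a_j+\xi_j)+\gamma^\nu\big(I(2b-a_\nu)-(1-I)b\big).$$
For $s\in\mathbb R$ put $S_0:=s$ and $S_{j+1}:=(S_j-a_j-\xi_j)/\gamma$. Below, actions, thresholds and memory states refer to the run without absorption.

**Lemma 4.2.** *In the tracking model there is a constant $\mu$ such that for all policies $\pi$ and all $s$*
$$\mathbb E^\pi[(C^\infty-s)^+]=\rho(\mu-s)+\Phi(\pi,s),$$
*where $\Phi(\pi,\cdot)$ is $1$-Lipschitz and has the following properties.*

a) *If $|S_j|\le b$ for all $j$, then $\Phi(\pi,s)=0$.*

b) *For every $j$ we have $\Phi(\pi,s)\ge\min\{\rho,1-\rho\}\,2^{-j-1}\gamma^j\,\mathbb E[(|S_j|-3b)^+]$.*

*Proof.* Since $\mathbb P(\nu>j)=\mathbb P(\nu=j)$, we have $\mathbb E[\sum_{j<\nu}\gamma^ja_j]=\mathbb E[\gamma^\nu a_\nu]$. So the actions cancel in $\mu:=\mathbb E[C^\infty\,|\,I=1]$, which is therefore independent of $\pi$. Now write
$$(C^\infty-s)^+=(C^\infty-s)I+(s-C^\infty)^+I+(C^\infty-s)^+(1-I).$$
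We have $C^\infty-s=\gamma^\nu(c-S_\nu)$, where $c$ is the cost paid at absorption. Hence
$$\Phi(\pi,s)=\sum_{j\ge0}2^{-j-1}\gamma^j\,\mathbb E\big[\rho(S_j+a_j-2b)^++(1-\rho)(-b-S_j)^+\big].$$
Parts a) and b) follow from $|a_j|\le b$. The slopes of $\Phi(\pi,\cdot)$ lie in $[\rho-1,\rho]$ by its definition. □

We also need two arithmetic facts. Fix a real algebraic integer $\omega$ which has degree $\ell$ both over $\mathbb Q$ and over $\mathbb Q(q)$. By Eisenstein's criterion we can take the $\ell$-th root of a prime which is unramified in $\mathbb Q(q)$. Part a) below is the separation argument of Garsia (1962), applied in $\mathbb Q(q,\omega)$.

**Lemma 4.3.**

a) *For fixed $m$, every non-zero number $y=\sum_{j<\ell}y_j\omega^j$ with $y_j\in Y_n(m)$ satisfies $|y|=\Omega(1/N_n)$.*

b) *Let $m$ be as in Lemma 3.1 b). There are $\kappa>0$ and sets $\Delta_k\subset Y_k(m)$, $k\ge1$, with $|\Delta_k|\ge\kappa k^{-d}M^k$, such that for every $n$ the map $(\xi_j)\mapsto\sum_{j<n}\xi_j\beta^{kj}$ is injective on $\Delta_k^n$.*

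*Proof.* a) Write $y_j=P_j(q)$ with integer polynomials as in the definition of $Y_n(m)$. Put
$$P(t):=\prod_{\omega'}\sum_{j<\ell}P_j(t)\,\omega'^{\,j},$$
where $\omega'$ runs through the conjugates of $\omega$. This is an integer polynomial of degree at most $\ell n$. The number $P(q)$ is the norm of $y$ over $\mathbb Q(q)$, so it is not zero. The resultant of $p$ and $P$ is therefore a non-zero integer, which gives $\lambda^{\ell n}\prod_i|P(q_i)|\ge1$. Each $P(q_i)$ is a product of $\ell$ factors of size $O(R_i)$, and one factor of $P(q_1)$ is $y$. By (3.1),
$$1=O\Big(|y|\,R_1^{-1}\Big(\lambda^n\prod_iR_i\Big)^\ell\Big)=O(|y|N_n).$$

b) Let $F_k$ be the set of all $y\in Y_k(2m)$ which are also finite sums $\sum_{i\ge1}e_iq^{-i}$ with integers $|e_i|\le2m$. Every non-archimedean absolute value is at most one on $\mathbb Z[q]$ or on $\mathbb Z[1/q]$. Hence such a $y$ is an algebraic integer. Its $i$-th conjugate has modulus at most $2mk$ if $|q_i|\le1$, and at most $2m/(|q_i|-1)$ otherwise. The algebraic integers of $\mathbb Q(q)$ form a lattice in $V$, so $|F_k|\le Kk^d$ with $K$ independent of $k$.

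The set $F_k$ is symmetric and contains $0$. Let $\Delta_k\subset Y_k(m)$ be maximal such that no two different elements have their difference in $F_k$. Then $Y_k(m)\subset\Delta_k+F_k$, and Lemma 3.1 b) gives the bound on $|\Delta_k|$.

Suppose that two sequences have the same sum and first differ at index $j$. Then
$$\xi_j-\xi_j'=\sum_{i>j}(\xi_i'-\xi_i)\,q^{-k(i-j)}.$$
The terms on the right use disjoint blocks of negative powers of $q$, with coefficients bounded by $2m$. So $\xi_j-\xi'_j\in F_k$, a contradiction. □

The next theorem shows that the exponent in Theorem 4.1 is optimal, even when the clock is free.

**Theorem 4.4.** *Let $\beta$ be algebraic, $\ell\ge1$, $\tau\in(0,1)$ and $0<\theta'<\theta$. There is a finite model with costs of rank $\ell$ such that for all sufficiently small $\varepsilon$, every $\varepsilon$-optimal policy with memory satisfies $\sup_n|\mathcal Z_n|\ge\varepsilon^{-\theta'}$.*

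*Proof.* Fix $J\in\mathbb N$ with $\beta^J<M^{-\ell}$. Take the tracking model with $\rho=1-\tau$, $b=\lceil q^k\rceil$, $A=\{-b,\dots,b\}$ and
$$\Delta:=\frac1H\Big\{\sum_{j<\ell}y_j\omega^j:\ y_j\in\Delta_k\Big\},$$
where $H\in\mathbb N$ is so large that $\Delta\subset[-\frac12,\frac12]$. Put
$$\alpha:=\frac{|\Delta|}{2b+1},\qquad\chi:=3^JM^{\ell k}.$$
By Lemma 4.3 b), $\log\alpha\ge k\ell\theta\log M-O(\log k)$ as $k\to\infty$. We can therefore fix $k$ with $\log\alpha/\log\chi>\theta'$. Then $|\Delta_k|\ge2$, so the costs span $\mathbb Q(q,\omega)$ and have rank $\ell$. From now on constants may depend on this model.

By (2.1) and Lemma 4.2,
$$AVaR_\tau^\pi(C^\infty)=\mu+\frac1{1-\tau}\min_s\Phi(\pi,s).$$
If $s=0$ and $a_j$ is always an integer nearest to $S_j$, then $|S_j|\le1/\gamma\le b$ for all $j$. Thus the optimal value is $\mu$. Given an $\varepsilon$-optimal policy $\pi$ with memory, we can fix $s$ with $\Phi(\pi,s)\le\varepsilon$. The threshold
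$$S_n=q^{kn}s-\sum_{j<n}(a_j+\xi_j)\,q^{k(n-j)}$$
has the following two properties.

(i) Its possible values are at least $\eta_n:=\kappa/N_{kn}$ apart, for some constant $\kappa>0$. Indeed, $H$ times the difference of two values has the form in Lemma 4.3 a), with components in $Y_{k(n+1)}(2m+2Hb)$.

(ii) Each value has probability at most $\alpha^{-n}$. Indeed, there are $(2b+1)^n$ action sequences. By Lemma 4.3 b) and the linear independence of the $\omega^j$, each of them yields a given value for at most one noise sequence. Every noise sequence has probability $|\Delta|^{-n}$.

Suppose that $|\mathcal Z_{kn}|\le\alpha^n/2$. We have
$$\gamma^{(J-1)n}S_{Jn}=S_n-U,\qquad U:=\sum_{n\le j<Jn}\gamma^{j-n}(a_j+\xi_j).$$
The variables $U$ and $S_n$ are conditionally independent given $Z_{kn}$. By (i), at most one value of $S_n$ is closer than $\eta_n/2$ to a given value of $U$. With (ii) we obtain
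$$\mathbb P\big(|S_n-U|<\eta_n/2\big)\le\sum_{z\in\mathcal Z_{kn}}\max_y\mathbb P(Z_{kn}=z,\,S_n=y)\le\frac12.$$
Lemma 4.2 b) with $j=Jn$ now gives
$$\varepsilon\ge\min\{\tau,1-\tau\}\,2^{-Jn-2}\Big(\frac{\gamma^n\eta_n}2-3b\gamma^{Jn}\Big).$$
Here $\gamma^n\eta_n=\kappa G_{kn}^{-\ell}$, and $\gamma^{Jn}=o(G_{kn}^{-\ell})$ by the choice of $J$. So the right-hand side exceeds $\chi^{-n}$ for all $n$ beyond a bound which depends only on the model.

For small $\varepsilon$ take $n:=\lfloor\log(1/\varepsilon)/\log\chi\rfloor$. Then $\varepsilon\le\chi^{-n}$, and consequently
$$|\mathcal Z_{kn}|>\frac{\alpha^n}2\ge\frac1{2\alpha}\,\varepsilon^{-\log\alpha/\log\chi}\ge\varepsilon^{-\theta'}.\qquad□$$

If $q$ is a Pisot number and $\ell=1$, Theorem 4.1 gives $O(\log(1/\varepsilon))$ states. This order is also sharp. In particular, the clock cannot be omitted in Corollary 3.5 a).

**Theorem 4.5.** *For arbitrary $\beta,\tau\in(0,1)$ there is a finite model with integer costs and real transition probabilities in which every $\varepsilon$-optimal automaton has $\Omega(\log(1/\varepsilon))$ states as $\varepsilon\to0$.*

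*Proof.* We use Thue's theorem that two different occurrences of the same word in the Thue–Morse sequence never overlap (Lothaire (1983), Chapter 2). In particular, no three consecutive digits of this sequence are equal. Choose $u\in\{0,1\}^{\mathbb N_0}$ consisting of a prefix of length $i_0$ followed by the Thue–Morse sequence, such that
$$\phi:=\sum_ju_j2^{-j-1}\qquad\text{satisfies}\qquad\rho:=1-2\tau+\phi\in(0,1).$$
Any $\phi$ close enough to $\tau$ will do. Fix $k$ with $\gamma=\beta^k\le\frac13$ and put $\bar s:=\sum_ju_j\gamma^j$. Let $U:=\sum_j\zeta_j\gamma^j$ with independent fair bits $\zeta_j$. Such sums are ordered lexicographically by their digits. So the distribution function $F$ of $U$ is continuous and $F(\bar s)=\phi$.

A cost-free first step leads with equal probability to one of two branches. The first is an uncontrolled chain with discounted cost $U$. The second is the tracking model with $A=\{0,1\}$, $\Delta=\{0\}$, $b=2$ and the above $\rho$. By (2.1) and Lemma 4.2,
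$$2q(1-\tau)\,AVaR_\tau^\pi(C^\infty)=\min_s\{g(s)+\Phi(\pi,s)\},$$
where $g(s):=2(1-\tau)s+\mathbb E[(U-s)^+]+\rho(\mu-s)$. Since $g'=F-\phi$, the function $g$ is minimal at $\bar s$. The policy $a_j=u_j$ has $\Phi(\cdot,\bar s)=0$, because then $0\le S_j\le\frac32$. Hence for an $\varepsilon$-optimal automaton $\pi$ there is an $s$ with
$$g(s)-g(\bar s)+\Phi(\pi,s)\le2q\varepsilon.\tag{4.1}$$

For $j\ge i_0$ both digits occur among $u_j,u_{j+1},u_{j+2}$. So among the words of length $j+3$ which begin with $u_0\dots u_{j-1}$, one is larger and one is smaller than $u_0\dots u_{j+2}$. It follows that $|F(t)-\phi|\ge2^{-j-3}$ for $|t-\bar s|\ge2\gamma^j$. Therefore $g(t)-g(\bar s)\ge\gamma^{2j}/8$ for $|t-\bar s|\ge3\gamma^j$.

Let $n$ be maximal with $2q\varepsilon<\gamma^{12n}/8$, so that $n\asymp\log(1/\varepsilon)$. For small $\varepsilon$ we can take $j=6n$, and (4.1) gives $|s-\bar s|<3\gamma^{6n}$. By the Lipschitz property, $\Phi(\pi,\bar s)\le4\gamma^{6n}$.

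Let $\eta$ be the probability, in the tracking branch, that $a_i\ne u_i$ for some $i<2n$. On this event the thresholds started from $S_0=\bar s$ satisfy $|\gamma^jS_j|\ge\gamma^{2n}/2$ for $j\ge2n$. In particular $|S_{2n+3}|\ge27/2>3b+1$. Lemma 4.2 b) gives $\Phi(\pi,\bar s)=\Omega(\gamma^{4n}\eta)$, and thus $\eta=O(\gamma^{2n})$.

Suppose that $|\mathcal Z|<n-i_0$. For small $\varepsilon$ we then have $|\mathcal Z|\eta<\frac12$. For $i_0\le i<n$ choose a memory state $z_i$ which has probability at least $1/|\mathcal Z|$ at the start of round $i$. Started in $z_i$, the automaton plays $u_i\dots u_{i+n-1}$ in the next $n$ rounds with probability at least $1-|\mathcal Z|\eta>\frac12$. So $z_i$ determines this word. Two of the $z_i$ coincide, which gives two overlapping occurrences of one word in the Thue–Morse sequence. Hence $|\mathcal Z|\ge n-i_0$. □

**Remark 4.6.** For $\theta>0$ our bounds determine the exponent, but not the factors of lower order. For Salem numbers and $\ell=1$ they leave a gap between $\log(1/\varepsilon)$ and $(\log(1/\varepsilon))^{d-1}$. All bounds concern the size of a policy. We make no claim about the time needed to find $s^*$ and $f^*$.

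## 5. Numerical Example

For rational data the upper bounds can be made explicit. Let $\beta=u/v$ in lowest terms and $\Gamma=\{0,1,\dots,\bar C\}$. Then $\sum_{k<n}C_kq^{n-k}$ is a multiple of $v/u^n$, and $B=\bar Cv/(v-u)$. So the optimal policy of Theorem 3.3 has
$$|\mathcal Z_n|\le\Big\lceil\frac{\bar Cu^n}{v-u}\Big\rceil+2.$$
For $\beta=\frac12$ this is $\bar C+2$ at all times, whatever the state space and the risk level are.

The automaton in the proof of Theorem 4.1 is $\varepsilon$-optimal for every switching time $n_0\ge1$. Its number of states is at most
$$\sum_{n<n_0}\Big(\Big\lceil\frac{\bar Cu^n}{v-u}\Big\rceil+2\Big)+\Big\lfloor\frac{\bar C\beta^{n_0}}{(1-\beta)^2(1-\tau)\varepsilon}\Big\rfloor+1.$$
The choice $n_0=1$ corresponds to the uniform grid. Take $\bar C=5$, $\tau=0.9$ and $\varepsilon=10^{-5}$. For $\beta=\frac12$ the uniform grid has about $10^7$ states, while $n_0=21$ gives at most $157$. For $\beta=\frac23$ it has about $3\cdot10^7$ states, while $n_0=14$ gives at most $236{,}090$.

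Table 1 lists the worst-case orders for several discount factors. They are not monotone in $\beta$, and the gain over the uniform grid is small for rational $\beta$ close to one.

| $\beta$ | $p(t)$ | Memory at time $n$ | $\theta$ |
|---|---|---|---|
| $1/2$ | $t-2$ | $1$ | $0$ |
| $0.5806\ldots$ | $t^4-t^3-t^2-t+1$ | $n^2$ | $0$ |
| $(\sqrt5-1)/2$ | $t^2-t-1$ | $1$ | $0$ |
| $2/3$ | $2t-3$ | $2^n$ | $0.631$ |
| $1/\sqrt2$ | $t^2-2$ | $2^{n/2}$ | $0.5$ |
| $9/10$ | $9t-10$ | $9^n$ | $0.954$ |

TABLE 1. Order of the memory of optimal policies and exponent $\theta$ (rounded) for rational costs.
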